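# How Much Can Reordering Help PCA? Sharp Rates and the Price of Multi-way Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compressing unordered sets of $m$ points in $[0,1]^d$ with $k$ principal components, when the points of each set may first be reordered. The order is often chosen by multi-way matching. We determine what the best order achieves in the worst case. For $k\le m/\ln m$ the error is $\Theta((k\ln k)^{-1/d})$, which is below the quantization rate $k^{-1/d}$. An $O(m\log m)$ algorithm attains it without ever comparing two sets. For $k\sim\theta dm$ with $0<\theta<1$, the error is $m^{-1/(d(1-\theta))+o(1)}$. In contrast, an optimal multi-way matching can leave error of order $k^{-1/(2d)}$ under an RBF similarity of any bandwidth, and this is its exact rate under squared distances. Spanning tree initialization followed by coordinate updates can leave constant error.

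## 1 INTRODUCTION

Given point sets $X_1,\ldots,X_n$ of equal size, Principal Components Analysis (PCA) can be applied only after each set has been written as a vector. The order of the points is a free choice, and it changes the reconstruction error. Jebara (2003, 2004) proposed optimizing this order. Tang and Jebara (2017) choose it by multi-way matching. They initialize along a Maximum Spanning Tree (MST), run coordinate updates, and show on MNIST digits that the resulting correspondences improve PCA.

Related theory mostly concerns a fixed alignment rule. Linearized optimal transport (Wang et al., 2013) matches each set to a reference before applying PCA. There are approximation guarantees for it (Cloninger et al., 2023), statistical rates (Xu et al., 2026), and width bounds for particular one-dimensional families (Ehrlacher et al., 2020). Unlabeled PCA (Yao et al., 2021) does search over orders, but assumes that a low-rank order exists. For arbitrary data the natural benchmark is quantization, whose error with $k$ centers has order $k^{-1/d}$ (Graf and Luschgy, 2000; see Quattrocchi, 2024, for equal weights).

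In this paper, we ask how small reordering can make the PCA error of an arbitrary dataset, and whether multi-way matching comes close. We have not found this question in the literature. One might expect the answer to be the quantization rate, attained by placing similar points in the same position. Both expectations are wrong.

We determine the optimal rate up to constants for $k\le m/\ln m$, and its exponent when $k$ is any fixed fraction of $dm$. Our orders exploit additive relations among the points of a single set. For large $m$, they reach error $\varepsilon$ with about $\varepsilon^{-d}/\ln(1/\varepsilon)$ components, whereas an optimal multi-way matching can need $\varepsilon^{-2d}$.

## 2 PCA FOR SETS OF ELEMENTS

Each $X_i$ is a multiset of $m$ points in $[0,1]^d$, listed as the rows of $Y_i\in\mathbb R^{m\times d}$. The dimension $d$ is fixed, and $c,C$ denote positive constants depending only on $d$. We measure error per point, using $\|Y\|=\|Y\|_F/\sqrt m$.

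An *alignment* is a tuple $A=(A_1,\ldots,A_n)$ of permutation matrices. Its PCA error $e_k(A)$ is given by
$$e_k(A)^2=\min_V\frac1n\sum_{i=1}^n\operatorname{dist}(A_iY_i,V)^2,$$
where $V$ ranges over affine subspaces of $\mathbb R^{m\times d}$ of dimension at most $k$. We study
$$\mathcal E(m,k)=\sup_{n,\,X_1,\ldots,X_n}\ \min_A e_k(A).$$
Write $\rho(X,V)$ for the least distance from an ordering of $X$ to $V$. Then
$$\min_Ae_k(A)^2=\min_V\frac1n\sum_i\rho(X_i,V)^2.\tag{1}$$

Let $y^i_p$ be row $p$ of $A_iY_i$. Multi-way matching (Pachauri et al., 2013; Tang and Jebara, 2017) chooses $A$ to maximize
$$\mathcal L(A)=\sum_{i,j=1}^n\sum_{p=1}^m g\big(|y^i_p-y^j_p|^2\big).\tag{2}$$
We consider the *RBF similarity* $g(v)=e^{-v/(2\sigma^2)}$, which Tang and Jebara use, and the *quadratic similarity* $g(v)=1-v/d$. Under the latter, maximizing (2) and then applying PCA is the discrete form of tangent PCA at a Wasserstein barycenter.

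## 3 OPTIMAL REORDERING

### 3.1 Ordering by repeated shapes

An $h\times s$ table whose entries have the form $a_i+b_j$ holds $hs$ points with only $h+s$ parameters per coordinate. Such tables form a linear space. We therefore try to cut each set into tables, that is, into translates of a few shapes.

Let $N\ge2$ be a power of two. Let $h=h(N)$ be the largest power of two with $2h^24^h\le N$, or $1$ if there is none. Then $h\ge c\ln N$. Divide the cube into $N^d$ equal cells. Group the cells into $B=N^d/h$ *segments*, each consisting of $h$ consecutive cells along the first axis. The *offset* of a cell is its position in its segment.

> **Algorithm 1: Table ordering**
>
> **Input:** one set $X$ and an integer $J\ge1$. **Output:** an ordering of $X$.
>
> For $l=0,\ldots,3J-1$:
> 1. Let $N=2^{J-\lfloor l/3\rfloor}$, and let $r$ be the number of points not yet output. If $r\le16B$, output all of them and stop.
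> 2. Set $w=\lceil r/(8Bh)\rceil$ and $s=\lceil r/(8Bw)\rceil$.
> 3. In each cell, form as many *bundles* of $w$ remaining points as possible.
> 4. In each segment, form as many *rows* of $s$ bundles as possible. Sort each row by offset. Its list of offsets is its *shape*.
> 5. For each shape, form as many *tables* of $h$ rows as possible.
> 6. Output exactly $\lceil r/(2hsw)\rceil$ tables, row by row.
>
> Finally, output any remaining points.

Step 6 fixes the number of tables in advance, so one subspace serves every input.

**Theorem 1.** *For $m\ge8$ and $2\le k\le m/\ln m$,*
$$c\,(k\ln k)^{-1/d}\le\mathcal E(m,k)\le C\,(k\ln k)^{-1/d}.$$
*Moreover, for all $m$ and all $k\ge2$, there are an integer $J$ and a subspace $V$ of dimension at most $k$, both independent of the data, such that Algorithm 1 places every set within $C(k\ln k)^{-1/d}$ of $V$. It uses $O(m\log m)$ operations.*

The proof is in §A of the supplementary material. Saving a logarithm by reusing short patterns is an idea from circuit synthesis (Shannon, 1949; Lupanov, 1956), which Yarotsky (2017) applied to deep ReLU networks. Here the decoder is linear, and the permutation decides where each pattern is used.

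The constants do not depend on $m$. Taking $m$ large, we obtain a linear space of maps $[0,1]\to\mathbb R^d$, of dimension at most $k$, whose push-forwards of Lebesgue measure come within $C(k\ln k)^{-1/d}$ of every probability measure on the cube in 2-Wasserstein distance.

### 3.2 Keeping a constant fraction of the components

At $k=m/\ln m$ the error has fallen to $m^{-1/d}$, the spacing of $m$ evenly spread points. With more components it falls polynomially below that spacing.

**Theorem 2.** *For $m\ge2$ and $k<dm$,*
$$\mathcal E(m,k)\ge2^{-1/2}\,(e^{4d}m)^{-m/(dm-k)}.\tag{3}$$
*If $m\to\infty$, $k\ge m/\ln m$ and $k/(dm)\to\theta\in[0,1)$, then*
$$\mathcal E(m,k)=m^{-\frac1{d(1-\theta)}+o(1)}.$$
*The upper bound is attained by one subspace for all sets.*

For example, half of the components suffice for error $m^{-2/d+o(1)}$. The proof is in §B. The pigeonhole principle supplies many linear relations among the points, but we need relations on *disjoint* points, all of one prescribed form. The difficulty of making the variables distinct is familiar from Ruzsa (1993). We overcome it with Haar subspaces and repeated Cauchy–Schwarz along reflections, a technique used in extremal graph theory by Conlon and Lee (2017) and Janzer and Sudakov (2024).

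## 4 COMPARISON WITH MULTI-WAY MATCHING

### 4.1 The exact optimum

Does solving (2) exactly give these rates? It does not.

**Theorem 3.**

*(a) Fix either similarity, with any $\sigma>0$. For $k\ge1$ and $m\ge6dk$, there is a dataset on which every maximizer of (2) has $e_k(A)\ge ck^{-1/(2d)}$.*

*(b) Under the quadratic similarity, every maximizer on every dataset has $e_k(A)\le Ck^{-1/(2d)}$.*

The proof is in §C. For $d=1$, part (a) amounts to the known $k^{-1/2}$ barrier for a moving step function (Ohlberger and Rave, 2016). In higher dimensions, the main task is to identify the maximizers, which we do with a dual certificate.

### 4.2 MST initialization with coordinate updates

The basic algorithm of Tang and Jebara (their Algorithm 1) weights each pair of sets by its best matching score and composes the best matchings along an MST. It then repeatedly maximizes (2) over a single $A_i$. The guarantee of Theorem 3(b) does not carry over to its output.

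**Theorem 4.** *Let $d\ge2$ and $m\ge2$, and fix either similarity. There is a dataset on which every run of this algorithm returns an alignment with $e_k(A)^2\ge(1-k/m)/12$ for all $k\le m$.*

The proof is in §D.

## 5 CONCLUSION

Reordering lets PCA beat quantization, by a logarithmic factor for small $k$ and by a power of $m$ for large $k$. Multi-way matching can require quadratically more components than necessary. Our lower bounds are worst-case and use large $n$, so they do not conflict with the gains observed on images. We also count real coordinates and not bits. We leave open the size of the $m^{o(1)}$ factor in Theorem 2, and whether Theorem 3(b) holds for the RBF similarity.

# SUPPLEMENTARY MATERIAL

We prove the four theorems in order. One case of Theorem 1 uses inequality (3), whose proof in §B.1 is independent of everything else.

## A Proof of Theorem 1

### A.1 Upper bound

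Consider one round of Algorithm 1, and round the points that it outputs to the centers of their cells. We claim three things:

- The round outputs at least $r/2$ points.
- The number of points it outputs depends only on $r$ and $N$.
- Each of the $d$ columns of the rounded output lies in a subspace of dimension at most $16B$ that depends only on $r$ and $N$.

These are clear if $r\le16B$. Otherwise the definitions give $s\le h$ and
$$\frac r{8B}\le sw\le\frac r{8B}+w\le\frac{3r}{8B}.$$
Step 3 leaves out at most $(w-1)Bh\le r/8$ points. Step 4 leaves out at most $(s-1)wB\le r/8$ more. There are at most $\binom{h+s-1}{s}\le4^h$ shapes, so step 5 leaves out at most $(h-1)4^hsw$ more. This number is zero if $h=1$. If $h>1$, it is at most $r/4$, because $B\ge N/h\ge2h4^h$.

The tables therefore cover at least $r/2$ points. Each holds $hsw$ points, so the $\tau=\lceil r/(2hsw)\rceil$ tables required in step 6 exist. This proves the first two claims, and also shows that $\tau\le r/(hsw)\le8B/h$.

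In a table, every rounded point in bundle $j$ of row $i$ equals $a_i+b_j$. Here $a_i$ is the first cell center in the segment of row $i$, and $b_j$ is determined by the common shape. Each column of the output thus lies in the span of $h+s$ fixed indicator vectors per table. Since $\tau(h+s)\le16B$, the third claim follows.

By induction, the value of $r$ in round $l$ is independent of the data and is at most $2^{-l}m$. Let $V$ be the direct sum of the subspaces above over all rounds and columns, with zeros in the positions filled after the last round. Then
$$\dim V\le48d\sum_{j=1}^J\frac{2^{jd}}{h(2^j)}\le C_1\frac{2^{Jd}}J$$
for a constant $C_1=C_1(d)$. The squared distance from the output to $V$ is at most
$$\sum_{l\ge0}2^{-l}\,\frac d4\,4^{-J+l/3}+d\,2^{-3J}\le3d\,4^{-J}.$$

Take the largest $J$ with $C_12^{Jd}/J\le k$. Maximality gives $2^{Jd}\ge ckJ$, hence $J\ge c\ln k$ and $2^{Jd}\ge ck\ln k$. If no such $J$ exists, then $k$ is bounded and $V=\{0\}$ suffices.

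Each round consists of sorting by cell and by shape, and $r$ decreases geometrically. The total cost is $O(m\log m)$.

### A.2 Lower bound

Let $N$ be the least integer with $M:=N^d\ge C_2k\ln k$, where $C_2=C_2(d)$ is large. Then $M\le2^dC_2k\ln k$.

Suppose first that $M\le m$. By the Gilbert–Varshamov bound, there are at least $e^{M/8}$ words $\omega\in\{0,1\}^M$ at pairwise Hamming distance at least $M/4$. Enumerate $\{0,1/N,\ldots,1-1/N\}^d$ as $z_1,\ldots,z_M$. Let $X_\omega$ contain $\lfloor m/M\rfloor$ copies of $z_j+(\omega_j/(2N),0,\ldots,0)$ for each $j$, with all remaining points at $(1,\ldots,1)$.

Any matching between two of these sets moves at least $m/8$ points by at least $1/(2N)$. Orderings of distinct sets are therefore more than $4\varepsilon$ apart, where $\varepsilon=1/(24N)$.

Fix an affine $V$ of dimension at most $k$. The ball $\{v\in V:\|v\|\le2\sqrt d\}$ has an $\varepsilon$-net of size at most $(97\sqrt d\,N)^k$. If $\rho(X_\omega,V)\le\varepsilon$, some ordering of $X_\omega$ is within $2\varepsilon$ of a net point, and no net point can serve two words. For $C_2$ large, $(97\sqrt d\,N)^k\le\frac12e^{M/8}$. Hence at least half of the sets have $\rho(X_\omega,V)>\varepsilon$. By (1),
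$$\mathcal E(m,k)\ge\varepsilon/\sqrt2\ge c(k\ln k)^{-1/d}.$$

Suppose instead that $M>m$, so that $k\ln k\ge cm$. Since $k\le m/\ln m\le m/2$, we have $m/(dm-k)\le(1+2/\ln m)/d$. Inequality (3) gives $\mathcal E(m,k)\ge cm^{-1/d}$, which is at least a constant times $(k\ln k)^{-1/d}$. ∎

## B Proof of Theorem 2

### B.1 Lower bound

Put $D=dm-k$ and $\varepsilon=(e^{4d}m)^{-m/D}$, and let $V$ have dimension $k$. The matrices in $[0,1]^{m\times d}$ within $\varepsilon$ of $V$ lie in an orthogonal product of two balls. One has dimension $k$ and Frobenius radius $\sqrt{dm}/2$. The other has dimension $D$ and Frobenius radius $\varepsilon\sqrt m$.

In any dimension, a ball of radius $R$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi|x|^2}dx=1$. The product therefore has volume at most
$$e^{\pi dm/4}\,\varepsilon^De^{\pi m}\le e^{4dm}\varepsilon^D=m^{-m}.$$
For a set $X$ of $m$ independent uniform points, a union bound over orderings gives $\Pr[\rho(X,V)\le\varepsilon]\le m!/m^m\le1/2$. Thus $\mathbb E\rho(X,V)^2\ge\varepsilon^2/2$ for every $V$.

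The function $\rho(\cdot,V)$ is 1-Lipschitz for every $V$. Taking as datasets finer and finer grids in $[0,1]^{m\times d}$ proves (3), and with it the asymptotic lower bound.

### B.2 Disjoint solutions of a Haar system

Let $s=2^\ell$, and identify $[s]$ with the leaves of a complete binary tree. For $0\le j<\ell$, let $U_j\subset\mathbb R^s$ consist of the vectors that are constant below each node of depth $j+1$ and sum to zero below each node of depth $j$. This Haar space has dimension $2^j$ and is invariant under automorphisms of the tree.

For $0\le a<s$, let $K_a$ be the sum of those $U_j$ for which $2^j$ occurs in the binary expansion of $a$. It is an invariant subspace of dimension $a$. Put $b=s-a$. The remaining Haar vectors and the all-ones vector are the rows of a matrix $H\in\{0,\pm1\}^{b\times s}$ with kernel $K_a$.

**Lemma 5.** *For all $s,t$ there is $R=R(s,t,d)$ with the following property. Let $N\ge1$, and let $y_1,\ldots,y_r\in\{0,\ldots,N\}^d$ with $r\ge RN^{db/s}$. For $x\in[r]^s$, put $S(x)=H(y_{x_1},\ldots,y_{x_s})^\top$. Then there are $t$ tuples with the same value of $S$ whose $st$ indices are all distinct.*

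*Proof.* Let $x$ be uniform on $[r]^s$. For $P\subseteq[s]$, let $n_P(x)$ count the tuples $x'$ that agree with $x$ outside $P$ and satisfy $S(x')=S(x)$. By linearity, $n_P(x)$ depends only on the coordinates of $x$ in $P$. By invariance of $K_a$, $n_{\gamma P}(\gamma x)=n_P(x)$ for every tree automorphism $\gamma$.

For $i\in P$, put
$$\pi_i^P(x)=n_{P\setminus\{i\}}(x)/n_P(x).$$
This is the conditional probability of the observed value of $x_i$, given $S(x)$ and the coordinates outside $P$. Let $E_P(\kappa)$ be the event that $\pi_i^P\le\kappa$ for all $i\in P$.

Define $\alpha_0=2^{-s-1}$, $\alpha_{j+1}=\alpha_j^2/2$ and $\alpha=\alpha_s$. Put $\eta=\alpha/(4s^2t)$ and $\kappa_0=\eta^{2^s}$.

*Step 1: a first set of positions.* The map $S$ takes at most $(3sN)^{db}$ values. For $R$ large,
$$\Pr[n_{[s]}(x)\le\kappa_0^{-s}]\le(3sN)^{db}(\kappa_0r)^{-s}\le\tfrac12.$$
Outside this event, choose $P$ to maximize $\kappa_0^{|P|}n_P(x)$. It is nonempty because $n_\emptyset=1$. Comparing $P$ with each $P\setminus\{i\}$ shows that $x\in E_P(\kappa_0)$. Hence some fixed nonempty $P$ has $\Pr[E_P(\kappa_0)]\ge\alpha_0$.

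*Step 2: enlarging the set.* Let $\emptyset\ne P\ne[s]$. Some node has one child subtree that meets $P$ and one that does not. Let $\gamma$ exchange these two subtrees. Then $P'=P\cup\gamma P$ is strictly larger than $P$.

Condition on the coordinates outside the two subtrees. The events $E_P(\kappa)$ and $E_{\gamma P}(\kappa)$ then depend on disjoint coordinates and have equal probability. By Cauchy–Schwarz,
$$\Pr[E_P(\kappa)\cap E_{\gamma P}(\kappa)]\ge\Pr[E_P(\kappa)]^2.$$

Whenever $i\in Q\subseteq P'$, we have $\mathbb E[\pi_i^{P'}/\pi_i^Q]\le1$. To see this, condition on $S(x)$ and the coordinates outside $Q$. The denominator cancels the conditional law of $x_i$, leaving a sum of probabilities of distinct values of $x_i$ under the coarser conditioning.

By Markov's inequality, this ratio exceeds $\kappa^{-1/2}$ with probability at most $\sqrt\kappa$. Applying this to each $i\in P'$, with $Q=P$ or $Q=\gamma P$, gives
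$$\Pr[E_{P'}(\sqrt\kappa)]\ge\Pr[E_P(\kappa)]^2-s\sqrt\kappa.$$

Start from Step 1 and repeat until $P=[s]$, which takes fewer than $s$ enlargements. Each subtracted term is at most $s\eta\le\alpha$, so after $j$ enlargements the probability is at least $\alpha_j$. We conclude that $\Pr[E_{[s]}(\eta)]\ge\alpha$.

*Step 3: choosing disjoint tuples.* Call $x$ *good* if it lies in $E_{[s]}(\eta)$ and has no repeated index. For $R$ large, a repeated index has probability at most $s^2/r\le\alpha/2$. Some fiber $F$ of $S$ therefore contains at least $\alpha|F|/2$ good tuples.

By the definition of $\pi_i^{[s]}$, a given index occupies a given position in at most $\eta|F|$ good tuples of $F$. Any $st$ indices thus meet at most $s^2t\eta|F|=\alpha|F|/4$ of them. We can choose $t$ disjoint good tuples greedily. ∎

### B.3 Upper bound

For $\theta=0$, the bound follows from §A.1. Otherwise fix $a,s,t$ with $a/s+1/t<\theta$. Put $r=\lceil m/\ln m\rceil$ and $N=\lfloor(r/R)^{s/(db)}\rfloor$. Round the points of $X$ to $N^{-1}\{0,\ldots,N\}^d$.

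Apply Lemma 5 to the unused points exactly $\lfloor(m-r)/(st)\rfloor$ times. At least $r$ points are available each time. Each application gives a block of $st$ points whose columns lie in
$$\{(v_1,\ldots,v_t)\in(\mathbb R^s)^t:\ v_j-v_1\in K_a\text{ for all }j\}.$$
This space has dimension $s+(t-1)a$. Leave the remaining points, of which there are fewer than $r+st$, unconstrained.

The resulting subspace $V$ does not depend on $X$. For large $m$,
$$\dim V\le d\big(m(a/s+1/t)+r+st\big)\le k,$$
and
$$\rho(X,V)\le\sqrt d/N=m^{-\frac1{d(1-a/s)}+o(1)}.$$
Since $a/s$ can be taken arbitrarily close to $\theta$, the theorem follows. ∎

## C Proof of Theorem 3

### C.1 Part (a)

*The data.* Let $M=2d(k+1)+2\le m$. Choose distinct points $\zeta_1,\ldots,\zeta_M$ of the lattice $\delta\mathbb Z^d$ in the unit ball, with $\delta\ge ck^{-1/d}$. Let $z_1,\ldots,z_m$ list each of them $w=\lfloor m/M\rfloor$ times, followed by zeros.

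Give $\Omega=S^{d-1}\times[-1,1]$ its uniform probability measure, and put
$$\xi_p^*(u,t)=\operatorname{sgn}(\langle u,z_p\rangle-t),$$
with $\operatorname{sgn}0=1$. Along a sequence $n\to\infty$, partition $\Omega$ into $n$ cells of equal measure and diameter $o(1)$, and pick a point $(u_i,t_i)$ in cell $i$. With $o$ the center of the cube, let
$$X_i=\{o+\xi_p^*(u_i,t_i)\,u_i/2:\ p\in[m]\}.$$
Any alignment has $y_p^i=o\pm u_i/2$. Record these signs as step functions $\xi_p^{(n)}:\Omega\to\{\pm1\}$. The sum $\sum_p\xi_p^{(n)}$ does not depend on the alignment, and it converges almost everywhere to $\sum_p\xi_p^*$.

*The objective.* Let $\psi$ be the odd part of $\tau\mapsto g((1-\tau)/2)$. Up to a term independent of the alignment,
$$n^{-2}\mathcal L=\sum_pQ\big(\mathbb E_t\xi_p^{(n)}\big)+o(1),\qquad Q(f)=\mathbb E_{u,u'}\big[f(u)f(u')\psi(\langle u,u'\rangle)\big].$$
There is $\lambda>0$ such that
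$$Q(f)\le\lambda\,\mathbb Ef^2,\quad\text{with equality exactly when }f\text{ is linear}.\tag{4}$$

This is immediate for $d=1$. It is also immediate for the quadratic similarity, where $\psi(\tau)=\tau/(2d)$. For the RBF similarity, $\psi(\tau)=e^{-\beta}\sinh(\beta\tau)$ with $\beta=1/(4\sigma^2)$. By the Funk–Hecke formula, the kernel $e^{\beta\langle u,u'\rangle}$ has eigenvalue $\Gamma(d/2)(2/\beta)^{d/2-1}I_{j+d/2-1}(\beta)$ on spherical harmonics of degree $j$ (Minh et al., 2006). Its odd part keeps only odd $j$. The Bessel function $I_\nu(\beta)$ is positive and strictly decreasing in $\nu\ge0$ (DLMF, §10.37), which proves (4).

*The certificate.* Let $\xi_p:\Omega\to[-1,1]$ satisfy $\sum_p\xi_p=\sum_p\xi_p^*$, and put $f_p=\mathbb E_t\xi_p$. For each $u$,
$$f_p^2-\mathbb E_t[t\xi_p]=\mathbb E_t[(f_p-t)\xi_p]\le\mathbb E_t|f_p-t|=\frac{1+f_p^2}2.$$
Equality holds exactly when $\xi_p=\operatorname{sgn}(f_p-t)$ almost everywhere. Together with (4), this gives
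$$\sum_pQ(f_p)\le\lambda\sum_p\mathbb Ef_p^2\le\lambda\Big(m+2\,\mathbb E\Big[t\sum_p\xi_p^*\Big]\Big).\tag{5}$$

The functions $\xi_p^*$ attain equality throughout (5). Conversely, equality forces $\xi_p=\operatorname{sgn}(\langle u,z'_p\rangle-t)$ for some vectors $z'_p$. The constraint on the sum then says that the multisets $\{z'_p\}$ and $\{z_p\}$ have the same projection in almost every direction. Their Fourier transforms agree, so they are equal. Thus $(\xi_p^*)$ is the only maximizer, up to relabeling.

*Passing to the limit.* For each $n$, take any maximizer of (2). Every subsequence has a further subsequence along which each $\xi_p^{(n)}$ converges weakly in $L^2(\Omega)$. The limits take values in $[-1,1]$ and satisfy the constraint on the sum.

The form $Q$ has a continuous kernel, so its values converge along these sequences. A maximizer scores at least as much as the order used to define the data, so the limits attain equality in (5). They are therefore the $\xi_p^*$, up to relabeling. All of these functions have norm $1$, so the convergence is strong. After relabeling,
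$$G^{(n)}_{pq}:=\frac1n\sum_i\langle y^i_p-o,\,y^i_q-o\rangle\ \longrightarrow\ G_{pq}:=\tfrac14\mathbb E[\xi_p^*\xi_q^*]=\tfrac14\big(1-\gamma_d|z_p-z_q|\big),$$
where $\gamma_d>0$ is the mean absolute value of a coordinate of $u$.

*The spectrum.* We use an estimate in the style of Ball (1992). Since $|z|=\pi^{-1/2}\int_0^\infty(1-e^{-|z|^2/\tau^2})\,d\tau$, every $a\in\mathbb R^M$ with zero sum satisfies
$$-\sum_{j,l}a_ja_l|\zeta_j-\zeta_l|=\pi^{-1/2}\int_0^\infty\sum_{j,l}a_ja_l\,e^{-|\zeta_j-\zeta_l|^2/\tau^2}\,d\tau\ge c\delta|a|^2.$$
For the inequality, note that the Gaussian matrix is positive semidefinite for every $\tau$. When $\tau$ is below a small constant times $\delta$, its off-diagonal row sums are at most $1/2$, so the integrand is at least $|a|^2/2$.

Test $G$ on vectors that equal $a_j$ on the $w$ copies of $\zeta_j$ and vanish elsewhere. This shows that $G$ has at least $M-1$ eigenvalues of size at least $cw\delta$.

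Now let $V$ be affine of dimension at most $k$. After subtracting $o$ from every row, all columns of all members of $V$ lie in one subspace of $\mathbb R^m$ of dimension at most $d(k+1)$. Hence $m\,e_k(A)^2$ is at least the sum of the eigenvalues of $G^{(n)}$ beyond the largest $d(k+1)$. Since $M-1-d(k+1)=M/2$ and $w\ge m/(2M)$,
$$\liminf_n e_k(A)^2\ge\frac M2\cdot\frac{cw\delta}m\ge\frac{c\delta}4.$$
This holds for every sequence of maximizers, so a sufficiently large $n$ proves (a).

### C.2 Part (b)

Let $\bar y_p=\frac1n\sum_iy_p^i$. Under the quadratic similarity, maximizing (2) is equivalent to maximizing $\sum_p|\bar y_p|^2$.

Fix $p\ne q$ and a coordinate $j$. Exchange positions $p$ and $q$ in every set with $(y^i_p-y^i_q)_j<0$. This preserves $\bar y_p+\bar y_q$, so by optimality it cannot increase $|\bar y_p-\bar y_q|$. Therefore
$$\frac1n\sum_i|(y_p^i-y_q^i)_j|\le|\bar y_p-\bar y_q|.$$
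Each term on the left is at most $1$, and so is at least its square. Summing over $j$ gives
$$\frac1n\sum_i|y_p^i-y_q^i|^2\le d\,|\bar y_p-\bar y_q|.\tag{6}$$

We may assume $k\ge d$, since $e_k(A)\le\sqrt d$ always. Divide the cube into $N^d$ equal cells, with $N=\lfloor(k/d)^{1/d}\rfloor$, and group the positions $p$ by the cell containing $\bar y_p$. The matrices whose rows are constant on each group form a subspace of dimension at most $k$. Fix one position in each group, and approximate every row of the group by the row in that position. By (6), $e_k(A)^2\le d^{3/2}/N\le Ck^{-1/d}$. ∎

## D Proof of Theorem 4

Let $L>m$ be an integer and $I=\{0,1/L,\ldots,1\}$. For each $v\in I^m$, take the set
$$X_v=\{(p/m,\,v_p,\,0,\ldots,0):p\in[m]\}.$$
There are $n=(L+1)^m$ sets. Call the alignment by first coordinate the *identity*. Both similarities are strictly decreasing with $g(0)=1$, and they take values in $[0,1]$ on the cube.

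*Initialization.* A non-identity matching of two sets scores at most $m-1+g(m^{-2})$. The identity matching of two distinct sets scores at most $m-1+g(L^{-2})$, with equality exactly for neighbors in the grid $I^m$. The grid edges are therefore the heaviest edges, and they connect all the sets. Every MST uses only grid edges, and on each of them the identity is the unique best matching. The initialization is thus the identity alignment, up to a common relabeling.

*Coordinate updates.* In an update of $X_v$, the total similarity to the other sets from placing point $q$ in position $p$ is
$$n\,\mathbb E\,g\big((p-q)^2/m^2+(v_q-\chi)^2\big)-\epsilon_{pq}.$$
Here $\chi$ is uniform on $I$, and $\epsilon_{pq}\in[0,1]$ removes the term from $X_v$ itself. For $p\ne q$, the expectation is smaller than for $p=q$ by at least
$$\Delta=\min_{0\le x\le1}\big(g(x)-g(x+m^{-2})\big)>0.$$
Choose $L$ so large that $n\Delta>1$. Then every point strictly prefers its current position, and no update changes the alignment.

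*PCA error.* Over the dataset, the coordinates $v_1,\ldots,v_m$ are independent, each with variance $(L+2)/(12L)\ge1/12$. The covariance matrix therefore has $m$ eigenvalues of size at least $1/12$, which gives $e_k(A)^2\ge(m-k)/(12m)$. ∎
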